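# A short convergence proof for proximal algorithms for abstract convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Bednarczuk, Lorenz and Tran for the proximal point method in abstract convexity. Once additive constants are chosen suitably, the iteration says that the difference of two consecutive proximal terms is an abstract subgradient of the objective. Testing this subgradient at a minimizer proves the whole theorem. The same argument covers the forward-backward method, and a variant covers the projected subgradient method.

## 1 Introduction

The purpose of this paper is to derive the main convergence theorem of Bednarczuk, Lorenz and Tran [4, Theorem 4.4] directly from the definition of a subgradient. We obtain all of its assertions under no additional hypothesis.

Abstract convexity, as developed by Pallaschke and Rolewicz [11] and Rubinov [12], replaces the affine minorants of convex analysis by another class of elementary functions. The class used in [4] consists of the quadratics
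$$\phi(y)=-a\|y\|^2+\langle u,y\rangle+c$$
on a Hilbert space. The constant $c$ has no effect on the subgradient inequality, and the analysis in [4] is carried out on the pairs $(a,u)$. We keep the constant, and choose it so that each subgradient of the squared norm touches the squared norm. The basic estimate of the method then needs no computation.

### 1.1 Background and earlier proofs

Güler [10] obtained rates for the convex proximal point method by summing a one-step estimate. Chen and Teboulle [7] extended this approach to Bregman distances by means of their three-point identity. Díaz Millán and Ugon [9, Lemma 1 and Theorem 1] carried it over to abstract convexity. They prove a three-point identity, sum the resulting estimate, and use the monotonicity of the objective values to pass to the last iterate. Theirs is the shortest earlier argument known to us for the convergence of the values. Their theorem does not include the assertions of [4] on distances and step lengths.

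The proof in [4] computes the duality map by a case distinction (Example 2.5). It then obtains the one-step estimate by expansion and polarization (Proposition 4.3). The conclusions come from an auxiliary convergence theorem (Theorem 4.2), which uses a quasi-Fejér lemma of Combettes [8]. Bednarczuk and Tran later used the same estimate for primal-dual methods [5]. They also observed in [6, Section 3.1] that the abstract Bregman divergence of the squared norm is a multiple of the squared distance. This is the content of our Lemma 2.3, which we prove from Fermat's rule.

The one-step estimate and the idea of summing it are thus known. Our contribution is to remove the steps around them:

- The estimate is the subgradient inequality itself, so neither a three-point lemma nor an expansion in $(a,u)$ is needed.
- All conclusions are read from one scalar inequality, without the quasi-Fejér lemma and without proving that the objective values decrease.
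- The assertions on a single minimizer and on the solution set become one statement.

### 1.2 Notation

Throughout, $X\neq\{0\}$ is a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. We call $f:X\to(-\infty,+\infty]$ proper when $\operatorname{dom}f=\{f<+\infty\}$ is nonempty. We write $\operatorname{dist}(x,T)=\inf_{y\in T}\|x-y\|$, and $\operatorname{Proj}_C$ for the projection onto a nonempty closed convex set $C$. Results of [4] are numbered as in its arXiv version of February 2024.

### 1.3 Outline

Section 2 contains the definitions and describes the duality map. The main theorem is proved in Section 3. Its complete proof consists of Lemma 2.3, Proposition 3.1 and the proof of Theorem 3.2. Sections 4 and 5 treat the other two algorithms of [4].

## 2 $\Phi_{lsc}^{\mathbb R}$-Subdifferentials and the Duality Map

Let $\Phi_{lsc}^{\mathbb R}$ be the vector space of functions $\phi=-a\|\cdot\|^2+\langle u,\cdot\rangle+c$ with $a,c\in\mathbb R$ and $u\in X$. We call $a$ the *coefficient* of $\phi$. Being quadratic, $\phi$ equals its Taylor expansion at any point $x$:
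$$\phi(y)=\phi(x)+\langle\nabla\phi(x),y-x\rangle-a\|y-x\|^2. \tag{1}$$
A function is *$\Phi_{lsc}^{\mathbb R}$-convex* if it is a pointwise supremum of members of $\Phi_{lsc}^{\mathbb R}$.

**Definition 2.1** ([11, 12]). For $x\in\operatorname{dom}f$, the subdifferential $\partial_{lsc}^{\mathbb R}f(x)$ is the set of all $\phi\in\Phi_{lsc}^{\mathbb R}$ such that $x$ minimizes $f-\phi$, that is,
$$(\forall y\in X)\qquad f(x)-\phi(x)\le f(y)-\phi(y). \tag{2}$$
Outside $\operatorname{dom}f$ it is empty.

**Definition 2.2** ([4]). For $\gamma>0$, put $g_\gamma=\frac1{2\gamma}\|\cdot\|^2$. The *duality map* is $J_\gamma=\partial_{lsc}^{\mathbb R}g_\gamma$.

Adding a constant to $\phi$ does not change (2). We may therefore normalize any $\phi\in J_\gamma(x)$ by $\phi(x)=g_\gamma(x)$.

**Lemma 2.3.** *Let $\phi\in J_\gamma(x)$ have coefficient $a$ and satisfy $\phi(x)=g_\gamma(x)$. Then $\alpha:=\frac1{2\gamma}+a\ge0$ and $g_\gamma-\phi=\alpha\|\cdot-x\|^2$.*

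*Proof.* The function $g_\gamma-\phi\in\Phi_{lsc}^{\mathbb R}$ has coefficient $-\alpha$ and attains its minimum value $0$ at $x$. Its gradient vanishes there, so (1) gives the formula. Since the function is nonnegative, $\alpha\ge0$. ∎

## 3 $\Phi_{lsc}^{\mathbb R}$-Proximal Point Algorithm

### 3.1 The convergence theorem

Let $f$ be proper and $\gamma>0$. The method $x_{n+1}\in(J_\gamma+\partial_{lsc}^{\mathbb R}f)^{-1}J_\gamma(x_n)$ of [4] generates points $x_n$ and functions $\phi_n$, with coefficients $a_n$, such that
$$(\forall n\in\mathbb N)\qquad \phi_n\in J_\gamma(x_n),\qquad \phi_n-\phi_{n+1}\in\partial_{lsc}^{\mathbb R}f(x_{n+1}). \tag{PPA}$$
This is the relation that defines $(a_n)$ in the proof of [4, Proposition 4.3]; see also Remark 3.3. As in [4], the existence of the sequences is assumed. We set
$$\alpha_n=\frac1{2\gamma}+a_n,\qquad q_n=\alpha_n\|\cdot-x_n\|^2,$$
and normalize $\phi_n(x_n)=g_\gamma(x_n)$. By Lemma 2.3, $\alpha_n\ge0$ and $\phi_n=g_\gamma-q_n$.

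**Proposition 3.1.** *Under* (PPA), *for all $n\in\mathbb N$ and $y\in X$,*
$$f(x_{n+1})+\alpha_n\|x_{n+1}-x_n\|^2\le f(y)+q_n(y)-q_{n+1}(y). \tag{3}$$

*Proof.* The subgradient in (PPA) is $\phi_n-\phi_{n+1}=q_{n+1}-q_n$. Since $q_{n+1}(x_{n+1})=0$, inequality (2) for this subgradient is (3). ∎

**Theorem 3.2.** *Let $f$ be proper with $S=\operatorname{argmin}f\ne\emptyset$ and $f^*=\min f$, and let* (PPA) *hold. Fix a nonempty set $T\subset S$ and put $d_n=\operatorname{dist}(x_n,T)$. Then the following hold.*

*(i) If $\alpha_{n_0}=0$ for some $n_0$, then $x_{n_0+1}\in S$.*

*(ii) $f(x_n)\to f^*$.*

*(iii) The sequence $(\alpha_nd_n^2)$ is nonincreasing and converges.*

*(iv) $\sum_n\alpha_n\|x_{n+1}-x_n\|^2<\infty$. In particular, $\sum_n\|x_{n+1}-x_n\|^2<\infty$ if $\inf_n\alpha_n>0$.*

*(v) If all $\alpha_n$ are positive and $\sum_n\alpha_n^{-1/2}<\infty$, then $\sum_n\|x_{n+1}-x_n\|<\infty$.*

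*(vi) If all $\alpha_n$ are positive and $(a_n)$ is nondecreasing, then $(d_n^2)$ is nonincreasing and converges.*

*Proof.* Consider the nonnegative numbers
$$E_n=\alpha_nd_n^2=\inf_Tq_n,\qquad \delta_n=\big(f(x_{n+1})-f^*\big)+\alpha_n\|x_{n+1}-x_n\|^2 .$$
For $y\in T$, (3) reads $q_{n+1}(y)+\delta_n\le q_n(y)$. Taking the infimum over $T$ gives
$$E_{n+1}+\delta_n\le E_n. \tag{4}$$
This proves (iii). It also proves (i), since $E_{n_0}=0$ forces $\delta_{n_0}=0$.

Summing (4) gives $\sum_n\delta_n\le E_0$. Both terms of $\delta_n$ are nonnegative, so (ii) and (iv) follow. So does the bound $\|x_{n+1}-x_n\|\le\sqrt{E_0/\alpha_n}$ for $\alpha_n>0$, which gives (v).

In (vi), $d_n^2=E_n\cdot\alpha_n^{-1}$ is a product of two nonnegative nonincreasing sequences. ∎

The choices $T=\{x^*\}$ with $x^*\in S$ and $T=S$ give every assertion of [4, Theorem 4.4]. Its first part is (i). Its second part consists of (ii) and the six assertions of [4, Theorem 4.2] with $\beta_n=\alpha_n$. These are, in order, (iii) for both choices of $T$, then (iv) and (v), and then (vi) for both choices. The $\Phi_{lsc}^{\mathbb R}$-convexity of $f$, assumed in [4], was not needed.

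### 3.2 Remarks on the coefficients

**Remark 3.3.** In (PPA), the element $\phi_{n+1}$ produced by one step is the one used in the next. The theorem is false without this link, for instance if $a_n$ is chosen freely at each step of [4, Algorithm 1].

To see this, let $X=\mathbb R$, $f(0)=0$ and $f(y)=1$ for $y\ne0$. This function is $\Phi_{lsc}^{\mathbb R}$-convex: it is supported at $0$ by the zero function, and at $x\neq0$ by $1-(\cdot-x)^2/x^2$. Both $g_\gamma-(\cdot-1)^2$ and $g_\gamma$ belong to $J_\gamma(1)$, and their difference $-(\cdot-1)^2$ belongs to $\partial_{lsc}^{\mathbb R}f(1)$. Repeating this step gives the constant sequence $x_n=1$, although $f(1)>\min f$.

**Remark 3.4.** The link also explains why (ii) needs no stepsize condition. For $y\in\operatorname{dom}f$, summing (3) gives $q_n(y)\le q_0(y)+n(f(y)-f^*)$. If $\operatorname{dom}f$ contains two distinct points $y$ and $y'$, then
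$$\alpha_n\|y-y'\|^2\le2q_n(y)+2q_n(y')=O(n).$$
For positive $\alpha_n$, the classical condition $\sum_n1/\alpha_n=\infty$ of [10] therefore holds automatically. It also follows that the hypothesis of (v) can be met only when $\operatorname{dom}f$ is a single point.

## 4 $\Phi_{lsc}^{\mathbb R}$-Forward-Backward Algorithm

We now minimize $F=f+g$, where $f$ is proper and $g:X\to\mathbb R$ is Fréchet differentiable with $L$-Lipschitz gradient. We use the descent lemma [2, Lemma 2.64]:
$$(\forall x,y\in X)\qquad g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{5}$$
The iteration analyzed in [4, Proposition 5.4] is
$$\phi_n\in J_\gamma(x_n),\qquad\psi_n\in\partial_{lsc}^{\mathbb R}g(x_n),\qquad\phi_n-\phi_{n+1}-\psi_n\in\partial_{lsc}^{\mathbb R}f(x_{n+1}). \tag{FB}$$
We keep $\alpha_n$, $q_n$ and the normalization of $\phi_n$ from Section 3. Let $a_n^g$ be the coefficient of $\psi_n$, and put $\beta_n=\alpha_n-a_n^g-L/2$.

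The next result contains [4, Theorem 5.5]. Its proof bounds the error of the model of $g$ from both sides, as is usual in the convex case [3].

**Theorem 4.1.** *Let $S=\operatorname{argmin}F\neq\emptyset$ and let* (FB) *hold.*

*(i) If $\alpha_{n_0}=\beta_{n_0}=0$, then $x_{n_0+1}\in S$.*

*(ii) If $\beta_n\ge0$ for all $n$, then the assertions of Theorem 3.2 hold for $F$, with $\beta_n$ in place of $\alpha_n$ in its parts (iv) and (v).*

*Proof.* Normalize $\psi_n(x_n)=g(x_n)$. Then $r_n=g-\psi_n$ attains its minimum value $0$ at $x_n$, so $\nabla r_n(x_n)=0$. Subtracting (1) for $\psi_n$ from (5) gives
$$0\le r_n\le(\alpha_n-\beta_n)\|\cdot-x_n\|^2 .$$
By (FB), the point $x_{n+1}$ minimizes $F-r_n+q_n-q_{n+1}$. We use the upper bound on $r_n$ at $x_{n+1}$ and the lower bound at an arbitrary $y\in X$ to obtain
$$F(x_{n+1})+\beta_n\|x_{n+1}-x_n\|^2\le F(y)+q_n(y)-q_{n+1}(y).$$
Taking $n=n_0$ proves (i). For (ii), the proof of Theorem 3.2 applies with $\delta_n=F(x_{n+1})-\min F+\beta_n\|x_{n+1}-x_n\|^2$. ∎

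The further hypothesis $\frac1\gamma+a_n+a_{n+1}\ge a_n^g+\frac L2$ of [4, Theorem 5.5] is not needed.

## 5 $\Phi_{lsc}^{\mathbb R}$-Projected Subgradient Algorithm

For completeness, we reduce the last algorithm of [4] to inequality (4) as well. The argument here is the standard one for subgradient methods; compare [1] and [4, Lemma 6.3].

Let $f$ be proper and let $C$ be closed and convex, with $S=\operatorname{argmin}_Cf\neq\emptyset$ and $f^*=\min_Cf$. In this section the stepsizes $\gamma_n>0$ vary, and $\alpha_n=1+2\gamma_na_n\ge0$. Choose $\psi_n\in\partial_{lsc}^{\mathbb R}f(x_n)$, with coefficient $a_n^f$, such that $\kappa_n:=\alpha_n-2\gamma_na_n^f>0$. With $v_n=\nabla\psi_n(x_n)$, the update of [4] is
$$x_{n+1}=\operatorname{Proj}_C(z_n),\qquad z_n=x_n-\frac{\gamma_n}{\kappa_n}v_n. \tag{PSG}$$

**Theorem 5.1.** *Assume that $(v_n)$ is bounded, that $\alpha_{n+1}\le\kappa_n$ for all $n$, that $\sum_n\gamma_n^2/\kappa_n<\infty$, and that $\sum_n\gamma_n=\infty$. Let $T\subset S$ be nonempty and put $d_n=\operatorname{dist}(x_n,T)$. Then $(\alpha_nd_n^2)$ converges and $\liminf_nf(x_n)=f^*$. If $(\alpha_n)$ is positive and nondecreasing, then $(d_n^2)$ converges.*

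*Proof.* The numbers $\varepsilon_n=\gamma_n^2\|v_n\|^2/\kappa_n$ are summable. For $y\in T$, we use in turn the nonexpansiveness of $\operatorname{Proj}_C$, (1) and (2):
$$\begin{aligned}
\alpha_{n+1}\|y-x_{n+1}\|^2&\le\kappa_n\|y-z_n\|^2\\
&=\alpha_n\|y-x_n\|^2+2\gamma_n\big(\psi_n(y)-\psi_n(x_n)\big)+\varepsilon_n\\
&\le\alpha_n\|y-x_n\|^2-2\gamma_n\big(f(x_n)-f^*\big)+\varepsilon_n .
\end{aligned}$$
Hence (4) holds with $E_n=\alpha_nd_n^2+\sum_{k\ge n}\varepsilon_k$ and $\delta_n=2\gamma_n(f(x_n)-f^*)$.

For $n\ge1$ we have $x_n\in C$, so $\delta_n\ge0$. Thus $(E_n)$ converges, and so does $(\alpha_nd_n^2)$. Moreover $\sum_n\delta_n<\infty$, which together with $\sum_n\gamma_n=\infty$ gives $\liminf_nf(x_n)=f^*$. In the last assertion $(1/\alpha_n)$ converges, and therefore so does $(d_n^2)$. ∎

**Remark 5.2.** These are the convergence assertions of [4, Theorem 6.6]. That statement also includes the monotonicity of the distances to $S$, weighted and unweighted, and this part fails. Take $X=C=\mathbb R$, $f=|\cdot|$, $a_n=a_n^f=0$, $\gamma_n=1/(n+1)$ and $x_0=1/4$. All hypotheses hold with $\alpha_n=\kappa_n=1$, but $x_1=-3/4$.

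## References

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.* 81 (1998), 23–35.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[4] E. Bednarczuk, D. Lorenz and T. H. Tran. Proximal algorithms for a class of abstract convex functions. *Set-Valued Var. Anal.* 33 (2025), doi:10.1007/s11228-025-00743-9; arXiv:2402.17072.

[5] E. Bednarczuk and T. H. Tran. Primal-dual algorithms for abstract convex functions with respect to quadratic functions. arXiv:2601.07076, 2026.

[6] E. Bednarczuk and T. H. Tran. Proximity operator characterization for abstract convex functions. arXiv:2606.25614, 2026.

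[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3 (1993), 538–543.

[8] P. L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115–152.

[9] R. Díaz Millán and J. Ugon. Proximal-point-like algorithms for abstract convex minimisation problems. arXiv:2402.04281, 2024. Also listed as *Global minimisation of nonconvex functions by generalising the mirror descent method*.

[10] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29 (1991), 403–419.

[11] D. Pallaschke and S. Rolewicz. *Foundations of Mathematical Optimization: Convex Analysis without Linearity*. Kluwer, 1997.

[12] A. Rubinov. *Abstract Convexity and Global Optimization*. Kluwer, 2000.
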